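# Learning Query Processing Strategies from Dependent Retrievals: Tight Sample Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A satisficing query processor stops working on a subgoal once that subgoal is settled. Greiner's PIB and PAO algorithms watch such a processor in order to learn a cheaper ordering of its $n$ retrievals. PAO needs polynomially many sample queries when the retrievals are independent. This paper studies how many any such learner needs under arbitrary dependence, even with unlimited computation.

Let the permitted error be a $2^{-\lambda}$ fraction of the total retrieval cost, with $\lambda\ge 12\log n$. On and-or trees, competing with every strategy that relocates at most $k$ retrievals takes $n^{\Theta(\sqrt{k\lambda})}$ samples, for $\lambda\le k\le n^{2/3-\gamma}$ and any fixed $\gamma>0$. At inverse-polynomial error, competing with all strategies takes between $2^{\Omega(n^{1/3})}$ and $2^{\tilde O(\sqrt n)}$ samples on trees, and $2^{\Theta(n)}$ if subgoals may be shared. The lower bounds hold even for finding any improvement at all over the initial strategy.

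## 1 Introduction

The time needed to answer a query from a rule base depends on the order in which the database retrievals are attempted. Greiner [Gre92] proposed learning this order, or *strategy*, from the processor's own executions. His PIB algorithm adopts a modified strategy once the observations show that it is better. His PAO algorithm estimates each retrieval's success probability and returns a nearly optimal strategy.

PAO's guarantee assumes that the retrievals are independent. PIB allows dependence, but considers only a given set of modifications. It is natural to hope for the advantages of both. The number of modifications enters PIB's test only through its logarithm [Gre92, Equation 5], and Section 5.1 of that paper treats dependence as an obstacle to PAO's computational efficiency. Could a learner with unlimited time handle dependent retrievals and large sets of modifications, using polynomially many samples?

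We show that it cannot, and in most of the cases below we determine the number of samples up to a constant factor in the exponent. Here $n$ is the number of retrievals, the permitted error is a $2^{-\lambda}$ fraction of their total cost, $\lambda\ge12\log n$, and $\gamma>0$ is fixed.

| Strategies to compete with | And-or trees | And-or graphs |
|---|---|---|
| At most $k$ retrievals relocated, $\lambda\le k\le n^{2/3-\gamma}$ | $n^{\Theta(\sqrt{k\lambda})}$ | $n^{\Theta(k)}$ |
| All strategies, $\lambda=O(\log n)$ | from $2^{\Omega(n^{1/3})}$ to $2^{\tilde O(\sqrt n)}$ | $2^{\Theta(n)}$ |

With shared subgoals, then, no learner does more than polynomially better than testing the candidates separately. On trees, much of that testing can be avoided, but a superpolynomial amount remains.

Earlier work on learning such orders generally assumes independence or uses more observations than a satisficing execution provides. [GO96] develops PAO further, and [AGNZ23] gives polynomial regret bounds for a broad class of probing problems with independent variables. For dependent tests, [BMM+04] evaluates additional filters on some rejected tuples, [CGT+20] uses complete samples, and the bandit algorithm of [GT22] occasionally opens every box.

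The closest lower bound we know is that of [SJR16]. It uses a parity constraint to hide a good subset of arms from a learner that may play only a fixed number of arms per round. ([Fel12] uses a related idea for statistical queries.) The advantage of the hidden subset is exponentially small in its size, so this approach yields only a quasi-polynomial bound at inverse-polynomial error. The purely disjunctive case of our construction is essentially that device. Conjunctive rules let us hide a polynomially long parity with an inverse-polynomial advantage, and we impose no limit on the number of retrievals attempted.

Section 2 gives an example and defines the model. Section 3 proves the lower bound. Section 4 presents a learner for trees and derives the table. Section 5 discusses the scope of the results.

## 2 Motivation, Example and Definitions

Consider the rules

```
contact(X) :- email(X).
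contact(X) :- phone(X).
contact(X) :- address(X).
```

Suppose each retrieval costs 1 and succeeds for half of the queries. Suppose also that `address` succeeds exactly when `email` does, and `phone` exactly when it does not. Then the order ⟨`email`, `phone`, `address`⟩ has expected cost 1.5, while ⟨`email`, `address`, `phone`⟩ has expected cost 2. The individual success probabilities cannot distinguish these orders.

The learner therefore needs joint statistics, although no execution ever shows two successes. It can obtain them by subtraction:

$$\Pr[\texttt{email}\wedge\texttt{phone}]=\Pr[\texttt{phone}]-\Pr[\neg\texttt{email}\wedge\texttt{phone}].$$

Both terms on the right are observable. Section 4 extends this idea to arbitrary trees.

Now suppose that `contact` has many rules, whose retrievals are independent fair coins. An execution sees fewer than two of them on average, whatever order it uses. Section 3 combines many such subgoals, so that the learner must make the right choice in all of them in the same execution.

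### 2.1 Definitions

An **and-or graph** is a rooted acyclic graph whose internal nodes are labelled AND or OR and whose leaves are retrievals. It is a **tree** if no node has two parents. These graphs represent rule bases with conjunctive rules, as in Note 4 of [Gre92]. Following [GHJM06], we charge only for retrievals. Retrieval $i$ costs $f(i)>0$, and $F=\sum_i f(i)$. We write $\log$ for $\log_2$.

A **context** is a vector $x\in\{0,1\}^n$ stating which retrievals succeed. Contexts are drawn independently from a fixed unknown distribution. The coordinates of a context may be arbitrarily dependent.

A retrieval is **resolved** once its outcome is known. An OR node is resolved to 1 when some child is resolved to 1, and to 0 when all its children are resolved to 0. AND nodes are dual. A node is **open** if some path from the root to it, endpoints included, consists of unresolved nodes.

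A **strategy** $\pi$ is an ordering of the retrievals. The processor goes through this ordering, attempting the retrievals that are open and skipping the others. We write $C[\pi]$ for its expected cost.

For $i\notin S$, let $o_{i,S}(x)$ indicate that $i$ is open when the outcomes in $S$ are known. If $S_i$ is the set of predecessors of $i$ in $\pi$, then

$$C[\pi]=\sum_i f(i)\,E[o_{i,S_i}(x)].\tag{1}$$

It does not matter that $S_i$ includes skipped retrievals. Every child of an open node is open or resolved, and resolved nodes keep their values, so a skipped outcome can never affect an open node.

A **satisficing learner** knows the graph and the costs, and receives one **run** on each sample context. In a run it attempts retrievals one at a time and sees their outcomes. Its choices may be randomized and may depend on everything seen so far, but it may attempt only open retrievals. After its last run it outputs a strategy. PIB and PAO are learners of this kind.

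Given an initial strategy $\pi_0$, let $\mathcal T_k(\pi_0)$ be the set of strategies that coincide with $\pi_0$ after some set of at most $k$ retrievals is deleted from both. Thus $\mathcal T_n(\pi_0)$ contains every strategy. The learner **succeeds** if its output $\pi$, which may be any strategy, satisfies

$$C[\pi]\le\min_{\pi'\in\mathcal T_k(\pi_0)}C[\pi']+2^{-\lambda}F.$$

Let $T_{\rm tree}(n,k,\lambda)$ be the least $T$ with the following property: for every tree with at most $n$ retrievals, all costs and every $\pi_0$, some satisficing learner with $T$ runs succeeds with probability at least $2/3$ under every distribution. Define $T_{\rm graph}$ in the same way for and-or graphs.

**Note 1.** If entire contexts were visible, Hoeffding's inequality and $|\mathcal T_k|\le n^{O(k)}$ would show that $O(4^\lambda k\log n)$ samples suffice. For $\lambda=O(\log n)$ this is polynomial. The bounds in the table arise from dependence and satisficing together.

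## 3 The Lower Bound

The following theorem concerns the weakest goal a learner could have, which is to find some strategy better than the initial one. In the hard instances, such a strategy can be reached by the sibling interchanges that PIB uses.

**Theorem 1.** *Let $j\ge1$ be an integer, let $m$ be a power of two, and put $N=jm$. In the tree case let $r=m$. In the shared case let $m\ge2$ and $r=2$. Let $q\ge2r$ be an integer and put $K=rN$.*

*There is an and-or graph, a tree in the tree case, with $n_0=K(q+1)+1$ retrievals and total cost $F\le33n_0^42^j$, and there is a strategy $\pi_0$, with the following property. For every satisficing learner with $T$ runs, there is a distribution under which:*

*(a) some strategy obtained from $\pi_0$ by interchanging at most $K$ disjoint pairs of sibling retrievals costs at most $C[\pi_0]-2^{-j-4}$;*

*(b) the learner's output $\pi$ satisfies*
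$$\Pr\big[\,C[\pi]<C[\pi_0]\,\big]\le2(T+1)(2r/q)^N.$$

Subsection 3.1 gives the construction, and the next two subsections prove (a) and (b).

### 3.1 The graph and its contexts

The construction uses the classical quadratic-size formula for parity. Each input is replaced by a choice among $q$ alternatives, as in pattern matrices [She11].

Take $N$ **rows**, divided into $j$ blocks of $m$. For a row $\rho$ and a sign $\sigma\in\{0,1\}$, the subgoal $P^\sigma(\{\rho\})$ is an OR node, called a **gate**. A gate $g$ has $q$ **cheap** retrievals $(g,1),\dots,(g,q)$ and one **dummy** retrieval as its children. For a set of rows $I$ with halves $I'$ and $I''$, define

$$P^\sigma(I)=\big(P^0(I')\wedge P^\sigma(I'')\big)\ \vee\ \big(P^1(I')\wedge P^{1-\sigma}(I'')\big).\tag{2}$$

The root is the OR of the subgoals $P^1(I)$ for the $j$ blocks $I$, and of one **fallback** retrieval $z$.

In the tree case, each occurrence of a subgoal in (2) is a separate copy, so each row has $m$ gates. In the shared case, equal subgoals are identified, so each row has two gates. In both cases there are $r$ gates per row, $K$ gates in all, and $O(n_0)$ arcs.

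Cheap retrievals cost 1. The dummies and $z$ each cost

$$M=16K^32^j.$$

Hence $F=Kq+(K+1)M\le33n_0^42^j$.

Every derivation of $P^\sigma(I)$ uses exactly one gate from each row of $I$. For each gate $g$, fix a derivation of its block's subgoal that uses $g$, and let $W_g$ be the set of gates in that derivation.

In every context, $z$ succeeds and all dummies fail. There are three types of context.

- **Single-proof**, with probability $1/(8K)$. A gate $g$ is chosen uniformly. The cheap retrievals of the gates in $W_g$ succeed, and the other cheap retrievals fail.
- **Table**, with probability $1/(8M)$. A table $y\in\{0,1\}^{N\times q}$ is drawn. If $g$ has row $\rho$ and sign $\sigma$, then $(g,a)$ succeeds exactly when $y(\rho,a)=\sigma$.
- **Empty**, with the remaining probability $\alpha\ge3/4$. All cheap retrievals fail.

Under the reference distribution $\mathcal D_0$, the table is uniform. For each **key** $u\in\{1,\dots,q\}^N$, the distribution $\mathcal D_u$ instead draws the table uniformly subject to

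$$\bigoplus_\rho y(\rho,u_\rho)=1.\tag{3}$$

Write $C_0$ and $C_u$ for the corresponding expected costs.

A set of table positions **covers** $u$ if it contains $(\rho,u_\rho)$ for every row $\rho$. On any set of positions that does not cover $u$, the entries are independent and uniform under $\mathcal D_u$, as they are under $\mathcal D_0$.

### 3.2 Which strategies are good

Call a strategy **regular** if the retrievals preceding $z$ consist of exactly one cheap retrieval from each gate.

**Lemma 1.** *Under $\mathcal D_0$ and under every $\mathcal D_u$, each regular strategy is strictly cheaper than each irregular strategy.*

**Proof.** A regular strategy pays $K+M$ on an empty context, at most $K$ on a single-proof context, and at most $K+M\le2M$ on a table context. Its expected cost is therefore at most $\alpha(K+M)+3/8$.

Take an irregular strategy, and let $S$ be the set of retrievals preceding $z$. On an empty context, $z$ is attempted. Before $z$, no gate can be resolved until some dummy has been attempted. There are three cases.

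If $S$ contains a dummy, the first dummy is attempted on an empty context. That context then costs at least $2M\ge K+M+1$.

If $S$ contains no dummy and $|S|>K$, all of $S$ is attempted on an empty context, which again costs at least $K+M+1$. In these two cases, the expected cost is at least $\alpha(K+M)+3/4$.

Otherwise some gate $g$ has no retrieval in $S$. On the single-proof context for $g$, no other gate of that row can succeed, so $z$ is attempted. The expected cost is at least

$$\alpha M+\frac{M}{8K^2}\ \ge\ \alpha M+2K\ \ge\ \alpha(K+M)+1.\qquad\square$$

Choose $\pi_0$ to be optimal under $\mathcal D_0$. By Lemma 1 it is regular.

A regular strategy **covers** $u$ if the table positions of its retrievals preceding $z$ cover $u$. It uses at most $r$ positions in each row, so it covers at most $r^N$ keys. Nothing after $z$ is ever attempted, and hence

$$C_u[\pi]=C_0[\pi]\quad\text{if $\pi$ is regular and does not cover $u$.}\tag{4}$$

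**Lemma 2.** *If $\pi_0$ does not cover $u$, then part (a) of Theorem 1 holds under $\mathcal D_u$.*

**Proof.** In each gate $g$, of row $\rho$ say, interchange the retrieval that precedes $z$ with $(g,u_\rho)$, unless they are the same. Call the resulting strategy $\pi_u$. On empty and single-proof contexts, all cheap retrievals of a gate have the same outcome, so $\pi_u$ and $\pi_0$ cost the same.

On a table context, the outcomes preceding $z$ in $\pi_u$ resolve $P^\sigma(I)$ to 1 exactly when $\bigoplus_{\rho\in I}y(\rho,u_\rho)=\sigma$. By (3), some block has odd parity. Thus $\pi_u$ skips $z$ and pays at most $K$.

The table entries used by $\pi_0$ before $z$ are independent and uniform. We claim that these outcomes resolve each copy of $P^\sigma(I)$ to 1 with probability at most $1/2$. For a gate, the probability is exactly $1/2$. In (2), the two parts of each conjunction depend on disjoint rows, so induction bounds the probability by $1/4+1/4$.

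The blocks are independent, so $\pi_0$ attempts $z$ on a table context with probability at least $2^{-j}$. Therefore

$$C_u[\pi_0]-C_u[\pi_u]\ \ge\ \frac{2^{-j}M-K}{8M}\ \ge\ 2^{-j-4}.\qquad\square$$

### 3.3 What a run reveals

We tell the learner the type of each context before its run, which can only help it. A run **covers** $u$ if its context is a table context and the positions it reveals cover $u$.

**Lemma 3.** *Under $\mathcal D_0$, the expected number of keys covered by a run is at most $(2r)^N$, whatever happened in earlier runs.*

**Proof.** Consider a table context, and let $V_\rho$ be the set of positions revealed in row $\rho$. The run covers $\prod_\rho|V_\rho|$ keys.

An attempt that reveals a new position succeeds with conditional probability $1/2$. We may therefore generate the run from $N$ independent infinite sequences of fair coins, one for each row. The $t$-th attempt to reveal a new position of row $\rho$ succeeds exactly when the $t$-th coin of that row is heads.

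Each such success resolves a previously unresolved gate of the row, and the other retrievals of that gate cease to be open. The row has only $r$ gates. Hence $|V_\rho|\le\tau_\rho$, where $\tau_\rho$ is the position of the $r$-th head in that row's sequence. The $\tau_\rho$ are independent, and each has mean $2r$. $\square$

**Proof of Theorem 1.** Let $\mathcal E_u$ be the event that some run covers $u$, or that the output is regular and covers $u$.

Fix the learner's random choices. A history of types and outcomes in which no run covers $u$ has the same probability under $\mathcal D_u$ as under $\mathcal D_0$. The complement of $\mathcal E_u$ is a union of such histories. Averaging over the learner's choices gives $\Pr_u[\mathcal E_u]=\Pr_0[\mathcal E_u]$. By Lemma 3,

$$\sum_u\Pr\nolimits_u[\mathcal E_u]\le T(2r)^N+r^N\le(T+1)(2r)^N.$$

At least $q^N-r^N\ge q^N/2$ keys are not covered by $\pi_0$. One of them satisfies

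$$\Pr\nolimits_u[\mathcal E_u]\le2(T+1)(2r/q)^N.$$

For this key, Lemma 2 gives (a).

For (b), suppose that $\mathcal E_u$ does not occur. If the output $\pi$ is irregular, it costs more than $\pi_0$ by Lemma 1. If it is regular, then (4) and the choice of $\pi_0$ give

$$C_u[\pi]=C_0[\pi]\ge C_0[\pi_0]=C_u[\pi_0].\qquad\square$$

**Note 2.** The bound tolerates some extra probing. If each run may also inspect $B$ retrievals that are not open, then (b) holds with an additional factor $e^{B/r}$. Indeed, if $b_\rho$ of these inspections fall in row $\rho$, then $|V_\rho|\le\tau_\rho+b_\rho\le\tau_\rho e^{b_\rho/r}$, since $\tau_\rho\ge r$.

## 4 A Matching Learner for Trees

In the tree case, the hidden parity has length $N=\sqrt{jK}$. This section shows that the square root is inherent to trees.

**Theorem 2.** *Take any and-or tree with $n\ge2$ retrievals, any $\pi_0$, and any $1\le k\le n$, $\lambda\ge1$ and $0<\delta<1$. There is a satisficing learner that uses*

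$$n^{O(\sqrt{k\lambda})}\,4^\lambda\ln(2/\delta)$$

*runs and, under every distribution, with probability at least $1-\delta$, estimates $C[\pi]$ to within $2^{-\lambda-1}F$ simultaneously for all $\pi\in\mathcal T_k(\pi_0)$.*

Returning the strategy with the least estimate then succeeds.

The plan is to approximate each term of (1) by a polynomial of low degree, and to estimate the monomials. This way of deriving many probabilities from a few is familiar from [LN90, TUV12]. There are two additional difficulties here. The degree must depend on $k$ and not on $n$, and the monomials must be observable in satisficing runs.

We may assume that the tree is binary. Contracting nodes with one child, and splitting a node into several with the same label, do not change which retrievals are open.

### 4.1 Approximating the cost

Let $L$ be a set of $t\ge1$ leaves. Its **skeleton** is the union of the paths from the root to $L$. Exactly $t-1$ nodes have both children in the skeleton. Every other internal skeleton node has one **side child** outside it. These other nodes form at most $2t-1$ maximal vertical **chains**, each directly above a branching node or a member of $L$.

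Given values for the leaves, a side child **passes** if it has value 0 and its parent is an OR, or value 1 and its parent is an AND. Consider a chain $v_1,\dots,v_h$, listed from the top. Let $J_e$ indicate that the side children of $v_1,\dots,v_e$ all pass, with $J_0=1$, and put

$$D=\sum_{e:\ v_e\text{ is an OR}}(J_{e-1}-J_e).\tag{5}$$

Thus $D$ indicates that some side child does not pass and that the highest such child has an OR parent. If the skeleton child of $v_h$ has value $y$, then $v_1$ has value $D\vee(J_h\wedge y)$. Making this replacement in every chain gives the following lemma.

**Lemma 4.** *The value of the tree is computed by an and-or tree with at most $5t$ leaves, whose inputs are the members of $L$ and the quantities $D$ and $J_h$ of the chains.* $\square$

We use two published results.

**Fact A** ([Rei11], with [BBC+01]). A function computed by a De Morgan formula with $s$ leaves is within $1/3$, on every Boolean input, of a real polynomial of degree $O(\sqrt s)$.

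**Fact B** ([She13]). Suppose a polynomial $p$ maps $\{0,1\}^t$ into $[-1,1]$, and let $0<\eta\le1/2$. There is a polynomial $p'$ of degree $O(\deg p+\log(1/\eta))$ such that $|p(y)-p'(y+e)|\le\eta$ for all $y\in\{0,1\}^t$ and $e\in[-1/3,1/3]^t$.

The next lemma combines these facts with a formula decomposition of the kind used in [IMZ12, Tal14].

**Lemma 5.** *For $\mu\ge1$, an and-or tree with $s$ leaves is within $2^{-\mu}$, on every Boolean input, of a polynomial of degree $O(\sqrt{s\mu})$.*

**Proof.** If $\mu>s$, use the exact multilinear polynomial. Otherwise put $b=\lceil s/\mu\rceil$, and let $L$ consist of the leaves in positions $1,b+1,2b+1,\dots$ from the left. Then $|L|\le\mu+1$.

The leaves below the left side children of a chain form an interval that avoids $L$, and so do those below its right side children. There are thus fewer than $2b$ of them in all. The function $J_h$ is a conjunction of the side subtrees or their negations. The function $D$ is obtained from the chain by setting $y=0$. Each has a formula with fewer than $2b$ leaves, so Fact A approximates it to within $1/3$ in degree $O(\sqrt b)$.

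The outer tree of Lemma 4 has an exact polynomial of degree $O(\mu)$. Apply Fact B to it with $\eta=2^{-\mu}$, and substitute the inner approximations. The resulting degree is $O(\mu\sqrt b)=O(\sqrt{s\mu})$. $\square$

Now fix a retrieval $i$. Give each leaf $\ell\ne i$ a **default** value, which is 0 if the lowest common ancestor of $\ell$ and $i$ is an OR, and 1 if it is an AND. For a set $S$, let $x^S$ assign to each $\ell\ne i$ the value $x_\ell$ if $\ell\in S$, and its default otherwise. Writing $G$ for the function computed by the tree, we have, for $i\notin S$,

$$o_{i,S}(x)=G(x^S,\,i\leftarrow1)-G(x^S,\,i\leftarrow0).\tag{6}$$

To see this, consider the children that branch off the path from the root to $i$. Retrieval $i$ is open exactly when none of them is resolved to 1 under an OR or to 0 under an AND. A subtree is resolved to 1 exactly when it evaluates to 1 with its unknown leaves set to 0, and dually. Hence $i$ is open exactly when all these children pass under $x^S$. That is the condition for the root's value to depend on the value of $i$.

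Fix also a prefix $Q$ of $\pi_0$. A **feature** for $(i,Q)$ is one of the following functions of $x$:

- an outcome $x_\ell$;
- for a downward path, the indicator that all children branching off it above its last node pass under $x^Q$, provided that none of their subtrees contains $i$.

There are at most $5n^2$ features. A product of features is **admissible** if there is a set of leaves $L\ni i$ such that its outcome factors all have $\ell\in L$ and its path factors involve only side children of the skeleton of $L$. The empty product is admissible.

**Lemma 6.** *There is an integer $d=O(\sqrt{k\lambda})$ with the following property. If $i\notin S$ and $|S\triangle Q|\le k$, then $o_{i,S}$ is everywhere within $2^{-\lambda-2}$ of a linear combination of admissible products of at most $d$ features for $(i,Q)$. The absolute values of the coefficients sum to at most $W=4(44n^2)^d$.*

**Proof.** Let $L=(S\triangle Q)\cup\{i\}$. The assignments $x^S$ and $x^Q$ agree below all side children of its skeleton. By Lemma 4, each term of (6) is computed by a tree with at most $5(k+1)\le10n$ inputs. Each input is a Boolean constant, a feature, or, by (5), a signed sum of at most $2n$ terms that are features or the constant 1.

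Apply Lemma 5 with $\mu=\lambda+3$, and make the polynomial multilinear. Its degree is at most $d=O(\sqrt{k\lambda})$, so it has at most $(10n+1)^d$ monomials. It is bounded by 2 on the Boolean cube, so Möbius inversion bounds each coefficient by $2^{d+1}$.

Substituting the inputs and expanding multiplies the total coefficient weight by at most $(2n)^d$. Every resulting product is admissible, as witnessed by $L$. Combining the two terms of (6) gives the stated error and weight. $\square$

### 4.2 Obtaining the samples

A run cannot always evaluate a product directly, since evaluating one factor may close the retrievals needed for another. It can always estimate an admissible product without bias.

**Lemma 7.** *For each admissible product $\phi$ of at most $d$ features, one randomized satisficing run yields a number $Y$ with $|Y|\le2^d$ and $E[Y\mid x]=\phi(x)$ for every context $x$.*

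**Proof.** Let $L$ witness admissibility. The run has two phases.

*Path factors.* The side children involved have disjoint subtrees, which contain no member of $L$. We process them one at a time, maintaining that every skeleton node is unresolved.

For a side child $w$, go through its leaves in $Q$ and attempt those that are open. Any skipped leaf lies below a resolved node of the subtree of $w$. The observations and the defaults therefore determine the value of $w$ under $x^Q$. If $w$ does not pass, set $Y=0$ and stop.

If $w$ passes, it has not been resolved to 1 under an OR or to 0 under an AND, because $x^Q$ agrees with the observations. No member of $L$ has been attempted. By induction from the leaves upward, every skeleton node is still unresolved.

*Outcome factors.* If all the side children pass, it remains to estimate $x_{\ell_1}\cdots x_{\ell_h}$ for $h\le d$ distinct open retrievals. We show by induction on $h$ that this is possible from any state in which they are all open, with an estimate bounded by $2^h$. For $h=0$ output 1. For $h=1$ attempt the retrieval and output its outcome.

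For $h\ge2$, let $v$ be the lowest ancestor of $\ell_1$ that is also an ancestor of another listed retrieval. Both children of $v$ are unresolved. If $v$ stays unresolved when $\ell_1$ is attempted, then $\ell_2,\dots,\ell_h$ stay open. Let $Y'$ denote the recursive estimate of their product.

- If $v$ is an AND, a success at $\ell_1$ leaves $v$ unresolved. Attempt $\ell_1$. Output $Y'$ on success and 0 on failure.
- If $v$ is an OR, a failure at $\ell_1$ leaves $v$ unresolved. Toss a fair coin. On heads, leave $\ell_1$ unattempted and output $2Y'$. On tails, attempt $\ell_1$, and output $-2Y'$ on failure and 0 on success.

The first estimate has mean $x_{\ell_1}x_{\ell_2}\cdots x_{\ell_h}$. The second has mean $\big(1-(1-x_{\ell_1})\big)x_{\ell_2}\cdots x_{\ell_h}$, which is the same.

Once $Y$ is known, the run can finish answering the query in any order. $\square$

**Proof of Theorem 2.** Over all pairs $(i,Q)$, there are at most $U=n(n+1)(5n^2+1)^d$ admissible products of at most $d$ features. For each one, average

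$$\big\lceil 2\cdot4^d\,(2^{\lambda+2}W)^2\ln(2U/\delta)\big\rceil$$

independent estimates from Lemma 7. By Hoeffding's inequality, with probability at least $1-\delta$, all the averages are within $2^{-\lambda-2}/W$ of their expectations. The total number of runs is $n^{O(d)}4^\lambda\ln(2/\delta)$.

Now take $\pi\in\mathcal T_k(\pi_0)$ and a retrieval $i$. The unmoved retrievals preceding $i$ in $\pi$ form an initial segment of the unmoved retrievals of $\pi_0$. Hence $|S_i\triangle Q|\le k$ for some prefix $Q$. Substituting the averages into the combination of Lemma 6 estimates $E[o_{i,S_i}]$ to within $2^{-\lambda-1}$. Equation (1) completes the proof. $\square$

### 4.3 The resulting sample complexities

**Theorem 3.** *Fix $\gamma>0$, let $n$ be sufficiently large, and let $\lambda\ge12\log n$. With implied constants depending only on $\gamma$:*

*(a) if $\lambda\le k\le n^{2/3-\gamma}$, then $T_{\rm tree}(n,k,\lambda)=n^{\Theta(\sqrt{k\lambda})}$;*

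*(b) if $\lambda\le k\le n^{1-\gamma}$, then $T_{\rm graph}(n,k,\lambda)=n^{\Theta(k)}$;*

*(c) if $\lambda\le n$, then $T_{\rm graph}(n,n,\lambda)=2^{\Theta(n)}$;*

*(d) if $\lambda\le n/2$, then $2^{\Omega(n^{1/3}\lambda^{2/3})}\le T_{\rm tree}(n,n,\lambda)\le n^{O(\sqrt{n\lambda})}$.*

**Proof.** *Upper bounds.* For trees, use Theorem 2. The factor $4^\lambda$ is absorbed because $\lambda\le k$, where $k=n$ in (d).

For graphs, at most $n\min\{2^n,(n+1)^{k+1}\}$ pairs $(i,S)$ occur in (1) as $\pi$ ranges over $\mathcal T_k(\pi_0)$. For each pair, run a strategy that begins with $S$ and record whether $i$ is then open. Estimating all these probabilities to within $2^{-\lambda-1}$ takes $n^{O(k)}$ runs in (b) and $2^{O(n)}$ runs in (c).

*Lower bounds.* We apply Theorem 1 with $j\le\lambda/4$, $n_0\le n$ and $2K\le k$, where $k=n$ in (c) and (d). For large $n$ we have $\lambda\ge2j+4\log n+11$, so

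$$2^{-\lambda}F\le2^{-\lambda}\cdot33n^42^j<2^{-j-4}.$$

The strategy in Theorem 1(a) belongs to $\mathcal T_{2K}(\pi_0)$. A successful learner must therefore output a strategy strictly cheaper than $\pi_0$. By Theorem 1(b),

$$T+1\ge\tfrac13\big(q/(2r)\big)^N.\tag{7}$$

It remains to choose the parameters. In each line below, $m$ is the largest power of two satisfying the stated condition.

| Part | Case | $j$ | Condition on $m$ | $q$ | $N=jm$ |
|---|---|---|---|---|---|
| (a) | tree | $\lfloor\lambda/4\rfloor$ | $2jm^2\le k$ | $\lfloor n/k\rfloor$ | $\Omega(\sqrt{k\lambda})$ |
| (b) | shared | $1$ | $4m\le k$ | $\lfloor n/k\rfloor$ | $\Omega(k)$ |
| (c) | shared | $1$ | $18m+1\le n$ | $8$ | $\Omega(n)$ |
| (d) | tree | $\lfloor\lambda/4\rfloor$ | $6jm^3\le n$ | $4m$ | $\Omega(n^{1/3}\lambda^{2/3})$ |

In (a) and (b), $K\le k/2$, so $n_0\le n/2+k/2+1\le n$. The base $q/(2r)$ is at least $n/(4k^{3/2})$ in (a) and at least $n/(8k)$ in (b). Both exceed $n^{\gamma/2}$ for large $n$.

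In (c), $n_0=18m+1$. In (d), $n_0=jm^2(4m+1)+1\le6jm^3$. In both, $2K\le n_0\le n$ and the base is 2. Substituting in (7) proves all four bounds. $\square$

## 5 Conclusions

### 5.1 General comments

These results leave the theorems of [Gre92] intact and limit their extensions. PAO's polynomial sample bound cannot be extended to dependent retrievals by any satisficing learner. PIB still rarely makes a harmful move. However, no choice of transformations or statistical test guarantees that it finds a helpful one in polynomially many samples, even when an inverse-polynomial fraction of $F$ can be saved.

The results have several limits.

- The lower bounds use errors that are at most an inverse-polynomial fraction of $F$. They do not address errors that are a constant fraction of $F$, or constant-factor approximation.
- Theorem 2 bounds the number of samples. It does not make the search for the best strategy efficient, and its exploratory runs may cost more than $\pi_0$.
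- For global optimization on trees with $12\log n\le\lambda=O(\log n)$, the logarithm of the sample complexity lies between $n^{1/3}$ and $n^{1/2}$, up to logarithmic factors. We have not closed this gap. Our construction needs $q>2m$ because each row is exposed in $m$ gates.

### 5.2 Database applications

Every distribution on contexts can be realized by a unary Datalog knowledge base. Take one constant for each context and one stored predicate for each retrieval, and draw the query constant at random. The model also describes the short-circuit evaluation of a nested selection condition over a stream of tuples.

In that setting, the results show what an optimizer gains by evaluating predicates whose outcomes it no longer needs, as the profiler of [BMM+04] does. With complete profiling, polynomially many tuples suffice to find an order within inverse-polynomial error (Note 1). With short-circuit executions alone, $2^{\Omega(n^{1/3})}$ tuples can be necessary.

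### 5.3 Contributions

We constructed knowledge bases on which a satisficing learner needs exponentially many queries to find any improvement over a suboptimal strategy. We also gave a learner for trees that estimates the costs of a whole neighbourhood of strategies without attempting a redundant retrieval. In the ranges of Theorem 3, the cost of competing with $k$ relocations is $n^{\Theta(\sqrt{k\lambda})}$ samples on trees and $n^{\Theta(k)}$ with shared subgoals. Competing with all strategies costs $2^{\Theta(n)}$ samples with shared subgoals.

## References

[AGNZ23] A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.

[BBC+01] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4), 2001.

[BMM+04] S. Babu, R. Motwani, K. Munagala, I. Nishizawa, and J. Widom. Adaptive ordering of pipelined stream filters. In *SIGMOD*, 2004.

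[CGT+20] S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang. Pandora's box with correlations: Learning and approximation. In *FOCS*, 2020.

[Fel12] V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *Journal of Computer and System Sciences*, 78(5), 2012.

[GHJM06] R. Greiner, R. Hayward, M. Jankowska, and M. Molloy. Finding optimal satisficing strategies for and-or trees. *Artificial Intelligence*, 170(1), 2006.

[GO96] R. Greiner and P. Orponen. Probably approximately optimal satisficing strategies. *Artificial Intelligence*, 82, 1996.

[Gre92] R. Greiner. Learning efficient query processing strategies. In *PODS*, 1992.

[GT22] E. Gergatsouli and C. Tzamos. Online learning for min sum set cover and Pandora's box. In *ICML*, 2022.

[IMZ12] R. Impagliazzo, R. Meka, and D. Zuckerman. Pseudorandomness from shrinkage. In *FOCS*, 2012.

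[LN90] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4), 1990.

[Rei11] B. Reichardt. Reflections for quantum query algorithms. In *SODA*, 2011.

[She11] A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6), 2011.

[She13] A. Sherstov. Making polynomials robust to noise. *Theory of Computing*, 9, 2013.

[SJR16] M. Simchowitz, K. Jamieson, and B. Recht. Best-of-K bandits. In *COLT*, 2016.

[Tal14] A. Tal. Shrinkage of De Morgan formulae by spectral techniques. In *FOCS*, 2014.

[TUV12] J. Thaler, J. Ullman, and S. Vadhan. Faster algorithms for privately releasing marginals. In *ICALP*, 2012.
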